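# Contingent epiderivative and sensitivity analysis below Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Song computed the contingent epiderivative of the perturbation map of a vector optimization problem under a Lipschitz condition. We study how far this condition can be weakened, for finitely many objectives and an ordering cone with nonempty interior. On every normed space of dimension at least two, and for every non-Lipschitz concave modulus of continuity, we construct a real function and a vector problem with this modulus whose epiderivatives are empty at every point in every nonzero direction. In contrast, an $\alpha$-Hölder real function of one variable has a nonempty epiderivative in the positive direction on a set of Hausdorff dimension at least $\alpha^2$. The same bound holds, together with the sensitivity formula, for one-parameter $\alpha$-Hölder problems with compact cone-convex values, near a smooth properly minimal point. The exponent $\alpha^2$ is sharp in both cases.

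**Keywords:** Contingent epiderivative, vector optimization, sensitivity analysis, Hölder continuity, Hausdorff dimension

## 1. Introduction

The contingent epiderivative of Jahn and Rauh (1997) fails to exist for very simple set-valued maps. This led Bednarczuk and Song (1998) and Chen and Jahn (1998) to a more general notion, modelled on the epiderivative of a real function (see Aubin and Frankowska, 1990). Building on Tanino (1988) and Shi (1993), Bednarczuk and Song computed it for the perturbation map of a vector optimization problem under convexity, upper Lipschitz continuity or directional compactness. We ask whether a weaker continuity assumption still gives a nonempty epiderivative at some parameters. The answer depends on the dimension of the parameter space.

Several related examples are known. Góra and Stern (2011) on the line, and Ferrera and Gómez Gil (2018) in separable Hilbert spaces, studied functions of Takagi type whose subdifferential is empty outside a countable set. Maslyuchenko and Wójcicki (2024) obtained such functions with infinite Lipschitz derivatives in normed spaces. For other nowhere differentiable functions of several variables, see Girardi and Howard (2025). These properties all occur in one variable, where a continuous function nevertheless has points with a finite Dini derivative (see Morse, 1954). Hence they do not exclude existence of the epiderivative. We borrow from this literature the use of sums of distance functions. The new ingredient is the arrangement of the underlying sets along spirals.

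The squared exponent has also been met before, for particular functions. It occurs for the Cantor function (Darst, 1993), for devil's staircases of Ahlfors regular measures (Falconer, 2004) and, as the number $1/4$, for Dini derivatives of Brownian paths (Barlow and Perkins, 1984). Here it is shown to be the sharp lower bound over all Hölder functions.

Section 2 contains the definitions. In Section 3, we construct a function on any normed space of dimension at least two whose epiderivative is empty at all points in all nonzero directions. In Section 4, we prove the bound $\alpha^2$ in one variable and its sharpness. In Section 5, we apply these results to parametrized vector optimization problems.

## 2. Contingent epiderivative of perturbation maps

Throughout, $W$ is a real normed space, $K\subset R^n$ is a closed convex pointed cone with nonempty interior, and $e\in\operatorname{int}K$ is a unit vector. We write $B(x,r)$ for an open ball, $|I|$ for Lebesgue measure on the line, and $\dim_H$ for Hausdorff dimension.

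A point $y\in A\subset R^n$ is *minimal*, $y\in\operatorname{Min}A$, if $(A-y)\cap(-K)=\{0\}$. It is *Benson proper minimal* if $\operatorname{cl}\operatorname{cone}(A+K-y)\cap(-K)=\{0\}$.

Let $F:W\to R^n$ be a set-valued map and let $y\in F(w)$. The *contingent derivative* $DF(w,y)(u)$ is the closed set of those $v$ for which there are $h_i\downarrow0$, $u_i\to u$, $v_i\to v$ with $y+h_iv_i\in F(w+h_iu_i)$.

DEFINITION **1 (Bednarczuk and Song (1998), Chen and Jahn (1998))** *The contingent epiderivative of $F$ at $(w,y)$ is given by*
$$D_\uparrow F(w,y)(u)=\operatorname{Min}D(F+K)(w,y)(u).$$

For a real function $p$, put
$$\underline dp(x;u)=\liminf_{h\downarrow0,\ v\to u}\frac{p(x+hv)-p(x)}h .$$
With $K=R_+$, the epiderivative of $p$ is $\{\underline dp(x;u)\}$ if this number is finite, and is empty otherwise. If $W=R$, then $\underline dp(x;1)$ is the lower right Dini derivative $D_+p(x)$.

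From now on, $\Phi:W\to R^n$ has nonempty compact values, and $P(w)=\operatorname{Min}\Phi(w)$ is its *perturbation map*. Compactness gives $P(w)+K=\Phi(w)+K$, so $D_\uparrow P=D_\uparrow\Phi$ on the graph of $P$. In this setting, Theorem 3 and Corollary 3 of Bednarczuk and Song read as follows.

PROPOSITION **1 (Bednarczuk and Song (1998))** *If $y\in P(w)$, then $D_\uparrow P(w,y)(u)\subset\operatorname{Min}D\Phi(w,y)(u)$ for all $u$. If, moreover, $\Phi$ is upper locally Lipschitz at $w$ and $y$ is Benson proper minimal in $\Phi(w)$, then*
$$D_\uparrow P(w,y)(u)=\operatorname{Min}D\Phi(w,y)(u).\tag{1}$$

Suppose that $\Phi$ is Lipschitz in the Hausdorff distance, and that $y$ minimizes over $\Phi(w)$ a linear functional positive on $K\setminus\{0\}$. Then $D\Phi(w,y)(u)$ is nonempty and closed, and the functional is bounded below on it, so it has minimal points. Thus, in the Lipschitz case, every parameter has a point $y$ at which (1) holds with nonempty sides in all directions.

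DEFINITION **2** *A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. It is non-Lipschitz if $\omega(t)/t\to\infty$ as $t\downarrow0$. A map has modulus $\omega$ if the (Hausdorff) distance between its values at distinct points $w,w'$ is at most $\omega(\|w-w'\|)$.*

This includes all nonzero concave moduli of continuity. The next lemma transfers scalar examples to vector problems.

LEMMA **1** *Let $Q\subset R^n$ be nonempty and compact, let $p:W\to R$, and let $\Phi(w)=Q+p(w)e$. If $\underline dp(w;u)=\pm\infty$, then $D_\uparrow P(w,y)(u)=\emptyset$ for all $y\in P(w)$.*

**Proof.** Write $y=q+p(w)e$ with $q\in\operatorname{Min}Q$. For $h_i\downarrow0$ and $u_i\to u$, put $\Delta_i=(p(w+h_iu_i)-p(w))/h_i$.

If $\underline dp(w;u)=-\infty$, choose the sequences so that $\Delta_i\to-\infty$. For any $v$, eventually $v-\Delta_ie\in K$, and so $y+h_iv\in P(w+h_iu_i)+K$. Hence $D(P+K)(w,y)(u)=R^n$, which has no minimal point.

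If $\underline dp(w;u)=+\infty$, then $D(P+K)(w,y)(u)$ is empty. Indeed, an element $v$ of this set would give $q+h_i(v_i-\Delta_ie)\in Q+K$ with $v_i\to v$ and $\Delta_i\to+\infty$. Eventually $v_i-\Delta_ie\in-K\setminus\{0\}$, contrary to the minimality of $q$. ■

## 3. Functions of several variables

In this section $\dim W\ge2$. A two-dimensional subspace is complemented, so after an equivalent renorming we may assume that
$$W=\mathbb C\times V,\qquad \|(a,v)\|^2=|a|^2+\|v\|^2,$$
where $V$ is a real normed space, possibly $\{0\}$. Renorming does not change $\underline dp$, and it changes a modulus of $p$ by at most a constant factor.

We first construct a net of spirals around the origin. For two nearby points of the net, either the line joining them is almost tangent to a sphere, or the net contains a point of smaller norm close to the second one.

LEMMA **2** *Let $0<\varepsilon\le1$ and $\kappa=1/\lceil840/\varepsilon^2\rceil$. For every $\delta\in(0,1)$ there is a set $\Gamma\subset W\setminus\{0\}$ with the following properties.*

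(a) *For every $y\ne0$ there is $\gamma\in\Gamma$ with $\|y-\gamma\|\le8\delta\|y\|$.*

(b) *Distinct $\gamma,\gamma'\in\Gamma$ satisfy $\|\gamma'-\gamma\|\ge\kappa\delta\|\gamma\|$.*

(c) *If $\gamma,\gamma'\in\Gamma$ and $0<\Delta:=\|\gamma'-\gamma\|\le\|\gamma\|/2$, then either*
$$\|\gamma+t(\gamma'-\gamma)/\Delta\|\le\|\gamma\|+\varepsilon t,\quad\text{for all }0\le t\le\varepsilon\|\gamma\|,\tag{2}$$
*or there is $\gamma''\in\Gamma$ with*
$$\|\gamma''-\gamma'\|\le\varepsilon\Delta,\qquad\|\gamma''\|\le\|\gamma'\|-\kappa\Delta.\tag{3}$$

**Proof.** Put $J=1/\kappa$, $\beta=\varepsilon/10$ and $\tau=\beta\delta/J$. Note that $\kappa\le\varepsilon\beta/84$. Let $\Sigma$ be a maximal $\delta$-separated subset of
$$S=\{(\rho,v):\ \rho\in[\delta,1],\ \rho^2+\|v\|^2=1\}.$$
For $\xi=(\rho,v)\in\Sigma$ put $N=\lceil\rho/\delta\rceil$, so that $\delta/2\le\rho/N\le\delta$. Let $\Gamma$ consist of the points
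$$\gamma(\xi,j,q)=\exp(j\tau)\Big(\rho\exp\frac{2\pi\mathrm iq}{NJ},\ v\Big),\qquad \xi\in\Sigma,\quad j,q\in\mathbb Z,\quad q\equiv j\pmod J .$$

To prove (a), write $y=\|y\|(\rho_0\exp(\mathrm i\theta),v_0)$ with $\rho_0\ge0$. The point $(\rho_0,v_0)$ is within $2\delta$ of a point of $S$, hence within $3\delta$ of some $\xi\in\Sigma$. Choose $j$ with $j\tau\le\log\|y\|<(j+1)\tau$. Then choose $q\equiv j$ with $|2\pi q/(NJ)-\theta|\le\pi/N$. The total error is at most $(3\delta+\tau+\pi\delta)\|y\|\le8\delta\|y\|$.

Now let $\gamma=\gamma(\xi,j,q)$ and $\gamma'=\gamma(\xi',j',q')$ be distinct, and put $\Delta=\|\gamma'-\gamma\|$.

*Case 1: $\Delta\le\beta\delta\|\gamma\|/8$.* The normalizations of $\gamma$ and $\gamma'$ are at distance at most $2\Delta/\|\gamma\|<\delta$. This distance is at least $\|\xi-\xi'\|$, so $\xi=\xi'$. Also
$$|j'-j|\tau=\big|\log(\|\gamma'\|/\|\gamma\|)\big|\le2\Delta/\|\gamma\|,$$
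which gives $|j'-j|\le J/4$.

We may assume that $|q'-q|\le NJ/2$. The distance between the normalizations is then at least $4\rho|q'-q|/(NJ)\ge2\delta|q'-q|/J$. Therefore
$$\Delta\ge|q'-q|\,\delta\|\gamma\|/J ,$$
and in particular $|q'-q|\le J/4$. The congruences force $q'-q=j'-j\ne0$. This proves (b) in the present case, and also gives
$$\big|\|\gamma'\|-\|\gamma\|\big|\le2|j'-j|\tau\|\gamma\|\le2\beta\Delta .$$

Put $b=\|\gamma\|\gamma'/\|\gamma'\|-\gamma$. Then $b\in\mathbb C\times\{0\}$, $\|\gamma+b\|=\|\gamma\|$, and $\|b-(\gamma'-\gamma)\|\le2\beta\Delta$. The first two facts imply $\|\gamma+sb\|^2=\|\gamma\|^2+(s^2-s)\|b\|^2$. Taking $s=t/\Delta\ge0$, we get
$$\|\gamma+t(\gamma'-\gamma)/\Delta\|\le\|\gamma\|+\frac{(1+2\beta)^2t^2}{2\|\gamma\|}+2\beta t,$$
and (2) follows.

*Case 2: $\Delta>\beta\delta\|\gamma\|/8$.* Here (b) is immediate. Assume also that $\Delta\le\|\gamma\|/2$. Then $\Delta\le\|\gamma'\|\le3\|\gamma\|/2$, and
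$$X:=\frac{\varepsilon J\Delta}{7\delta\|\gamma'\|}\ge\frac{\varepsilon\beta J}{84}\ge1 .$$
Let $m=\lfloor X\rfloor\ge X/2$ and $\gamma''=\gamma(\xi',j'-m,q'-m)$. Then
$$\|\gamma''-\gamma'\|\le m(\beta+2\pi)\delta\|\gamma'\|/J\le\varepsilon\Delta .$$
Since $m\tau\le1$, we also have $\|\gamma'\|-\|\gamma''\|\ge m\tau\|\gamma'\|/2\ge\varepsilon\beta\Delta/28\ge\kappa\Delta$. This is (3). ■

THEOREM **1** *Let $W$ be a normed space with $\dim W\ge2$, and let $\omega$ be a non-Lipschitz modulus. There is a bounded function $p:W\to R$ with modulus $\omega$ such that*
$$\underline dp(x;u)\in\{-\infty,+\infty\},\quad\text{for all }x\in W,\ u\ne0 .$$

**Proof.** We may multiply $p$ by a positive constant at the end. We therefore use the norm fixed above and assume that $\omega(1)=1$.

*The weights.* For $0<t\le1$ and $k\ge1$, put
$$\lambda(t)=\frac{\omega(t)}t\ge1,\qquad\theta_k=\frac k{2k+2},\qquad\sigma_k(t)=2^{-k}\lambda(t)^{\theta_k},\qquad\omega_k(t)=t\sigma_k(t),$$
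and let $\omega_k(0)=0$. The function $\sigma_k$ is nonincreasing, and $\omega_k(t)/\sqrt t$ is nondecreasing. Hence
$$\tfrac12\sigma_k(t)(t-s)\le\omega_k(t)-\omega_k(s)\le\sigma_k(t)(t-s),\quad\text{for }0\le s<t\le1.\tag{4}$$

Let $\varepsilon_k=1/k$, $\kappa_k=1/(840k^2)$ and $M_k=\kappa_{k+1}^{-4}$. Choose $\delta_k\in(0,\kappa_k]$ so small that $\lambda(8\delta_k)^{\theta_{k+1}-\theta_k}\ge2M_k$. Then
$$\sigma_{k+1}(t)\ge M_k\sigma_k(r),\quad\text{whenever }0<t\le8\delta_kr\text{ and }r\le1.\tag{5}$$
Let $\Gamma_k$ be given by Lemma 2 for $\varepsilon_k$ and $\delta_k$.

*The sets.* We construct closed sets $\emptyset=Z_0\subset Z_1\subset\cdots$. Write $N_k=Z_k\setminus Z_{k-1}$ and $t_k=\operatorname{dist}(\cdot,Z_k)$. Each $z\in N_k$ will have a radius $R(z)>0$ with
$$\operatorname{dist}(z,Z_k\setminus\{z\})\ge10R(z).$$
In particular, $t_k=\|\cdot-z\|$ on $B(z,2R(z))$. We start with a maximal $1$-separated set $Z_1\subset W$ and $R(z)=1/10$.

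Given $Z_k$, consider the union of the sets $(z+\Gamma_k)\cap B(z,2R(z))$ over $z\in N_k$. By Lemma 2(b) and the isolation of the centres, any two distinct points of this union satisfy
$$\|y-y'\|\ge\kappa_k\delta_k\min\{t_k(y),t_k(y')\}.\tag{6}$$
Enlarge it to a maximal set $N_{k+1}$ satisfying (6), adding only points that lie outside $Z_k$ and outside all the balls $B(z,R(z))$, $z\in N_k$. By (6), the set $Z_{k+1}=Z_k\cup N_{k+1}$ is closed, and we may take
$$R(z)=\kappa_k\delta_kt_k(z)/20,\quad\text{for }z\in N_{k+1}.$$
The construction has two further properties:
$$N_{k+1}\cap B(z,R(z))=(z+\Gamma_k)\cap B(z,R(z)),\quad\text{for }z\in N_k,\tag{7}$$
$$\text{every }y\notin Z_k\text{ is within }8\delta_kt_k(y)\text{ of a point of }N_{k+1}.\tag{8}$$
Property (8) follows from Lemma 2(a) inside the balls $B(z,R(z))$, and from maximality outside them. In particular, $t_1\le1$ and $t_{k+1}\le8\delta_kt_k$.

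*The function.* Define
$$f_k=\omega_k\circ t_k,\qquad p=\sum_{k\ge1}f_k,\qquad p_k=\sum_{j\le k}f_j,\qquad T_k=p-p_k .$$
We have $0\le f_k\le2^{-k}$. By (4),
$$|f_k(y)-f_k(x)|\le\omega_k(|t_k(y)-t_k(x)|)\le2^{-k}\omega(\|y-x\|).$$
So $p$ is bounded and has modulus $\omega$. The tail $T_k$ is nonnegative and vanishes on $Z_{k+1}$. Formula (4) also gives
$$|f_k(y)-f_k(x)|\le\sigma_k(t_k(x))\|y-x\|,\quad\text{for }x\notin Z_k,\ y\in W.\tag{9}$$

If $x\in N_k$, then for $y\ne x$ near $x$,
$$\frac{p(y)-p(x)}{\|y-x\|}\ge\sigma_k(\|y-x\|)-\sum_{j<k}\sigma_j(t_j(x)).$$
Thus $\underline dp(x;u)=+\infty$ for every $u\ne0$.

Now fix $x\notin\bigcup_kZ_k$ and a unit vector $u$ with $\underline dp(x;u)>-\infty$. It remains to show that $\underline dp(x;u)=+\infty$. There are $C>0$ and $\eta\in(0,1)$ such that
$$p(x+hv)\ge p(x)-Ch,\quad\text{for }0<h<\eta,\ \|v-u\|<\eta.\tag{10}$$
Put
$$r_k=t_k(x),\qquad s_k=\sigma_k(r_k),\qquad\ell_k=k\delta_kr_k,\qquad\rho_k=\kappa_k\delta_kr_k .$$
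Below, $k$ is large, and the symbols $O$ and $o$ refer to $k\to\infty$. We have $\ell_k\le\varepsilon_kr_k/840$ and $\ell_k/M_k=o(\kappa_k\rho_k)$. Since $\omega_k$ is nondecreasing, $\sigma_k(t)\ge s_k/2$ for $0<t\le2r_k$. By (5), $s_{k+1}\ge M_ks_k$. Hence (9) yields
$$|p_k(y)-p_k(x)|\le2s_k\|y-x\|,\quad\text{for all }y.\tag{11}$$

*Step 1: $x$ is very close to a point of each $N_k$.* Let $\|v-u\|\le\eta/2$. By (8), there is $z\in Z_{k+1}$ with $\|z-x-\ell_kv\|\le16\ell_k/k$. For large $k$, uniformly in $v$, inequality (10) applies to $z$ and gives
$$p_k(z)-p_k(x)\ge T_k(x)-C\ell_k.\tag{12}$$
Combining this with (11) and with $T_k(x)\ge r_{k+1}s_{k+1}$, we obtain
$$T_k(x)\le5s_k\ell_k,\qquad r_{k+1}\le5\ell_k/M_k=o(\kappa_k\rho_k).\tag{13}$$

Choose $z_{k+1}\in Z_{k+1}$ within $2r_{k+1}$ of $x$. Then $t_k(z_{k+1})\ge r_k/2$, so $z_{k+1}\in N_{k+1}$ and $R(z_{k+1})\ge\rho_k/40$. Shifting the index, we see that the ball $B_k=B(x,\rho_{k-1}/50)$ lies in $B(z_k,R(z_k))$. By (7),
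$$t_k=\|\cdot-z_k\|\ \text{ on }B_k,\qquad N_{k+1}\cap B_k=(z_k+\Gamma_k)\cap B_k.\tag{14}$$

*Step 2: $u$ points away from $z_k$.* We claim that $\|x+\ell_ku-z_k\|\ge r_k+\eta\ell_k/4$ for all large $k$. Suppose that this fails for arbitrarily large $k$. For such $k$, put
$$v=u-\frac{\eta(x-z_k)}{2r_k},\qquad a=\frac{\eta\ell_k}{2r_k}=o(1).$$
Then
$$\|x+\ell_kv-z_k\|=\|(1-a)(x+\ell_ku-z_k)+a\ell_ku\|\le r_k-\eta\ell_k/4+o(\ell_k).$$
The point $z$ associated with $v$ in Step 1 therefore has $t_k(z)\le r_k-\eta\ell_k/5$. By (4) and (11),
$$p_k(z)-p_k(x)\le(-\eta s_k/10+4s_{k-1})\ell_k,$$
which contradicts (12). The claim, together with convexity of the norm, gives
$$\|x+hv-z_k\|\ge r_k+\eta h/8,\quad\text{for }h\ge\ell_k,\ \|v-u\|\le\eta/8.\tag{15}$$

*Step 3: reduction to two points of a spiral net.* Suppose that $\underline dp(x;u)<+\infty$. Then there are a constant $C'>0$ and a sequence of points $y=x+hv$, with $h\downarrow0$, $\|v\|=1$ and $v\to u$, such that
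$$p(y)\le p(x)+C'h.\tag{16}$$
For each of them choose $k$ with $\rho_k/100<h\le\rho_{k-1}/100$. Then $k\to\infty$ and $y\in B_k$.

We first show that $h=O(\ell_k)$. Assume $h\ge\ell_k$, and put $t=t_k(y)$. By (13), (14) and (15),
$$r_k+\eta h/8\le t\le r_k+h\le\rho_{k-1}.$$
Using (4), (11), (13) and (16), we get
$$\frac{\eta}{16}\sigma_k(t)h\le f_k(y)-f_k(x)\le(C'+2s_{k-1})h+5s_k\ell_k .$$
By (5), $\sigma_k(t)\ge M_{k-1}s_{k-1}$. The first term on the right can thus be absorbed, and $\sigma_k(t)h=O(s_k\ell_k)$. Since $t\sigma_k(t)\ge r_ks_k$, it follows that $r_kh/(r_k+h)=O(\ell_k)$. As $\ell_k=o(r_k)$, this proves that $h=O(\ell_k)$.

Consequently $t_k(y)=(1+o(1))r_k$. By (11), (13) and (16),
$$f_{k+1}(y)\le T_k(y)\le T_k(x)+(C'+2s_k)h=O(s_k\ell_k).$$
On the other hand, (5) gives $f_{k+1}(y)\ge M_ks_kt_{k+1}(y)/2$. Hence
$$t_{k+1}(y)=O(\ell_k/M_k)=o(\kappa_kh).$$
By (13), the same estimate holds for $t_{k+1}(x)$.

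So there are points of $Z_{k+1}$ within $o(\kappa_kh)$ of $x$ and of $y$. They lie in $B_k\setminus Z_k$. By (14), they have the form $z_k+\gamma$ and $z_k+\gamma'$, respectively, with $\gamma,\gamma'\in\Gamma_k$. Moreover,
$$\Delta:=\|\gamma'-\gamma\|=(1+o(1))h,\qquad\|\gamma\|=r_k+o(\ell_k),\qquad v':=\frac{\gamma'-\gamma}\Delta\to u .$$

*Step 4: the contradiction.* Lemma 2(c) applies to $\gamma,\gamma'$. Alternative (2), with $t=\ell_k$, would give $\|x+\ell_kv'-z_k\|\le r_k+o(\ell_k)$, contrary to (15). Hence there is $\gamma''$ as in (3).

Put $y''=z_k+\gamma''$. Then $y''=x+hv''$ with $v''\to u$. In particular $y''\in B_k$, so $y''\in Z_{k+1}$ and $T_k(y'')=0$. Also $t_k(y'')\le t_k(y)-\kappa_kh/2$. By (4) and (11),
$$p(y'')-p(y)\le p_k(y'')-p_k(y)\le(-\kappa_ks_k/8+6s_{k-1})h .$$
Since $\kappa_ks_k\ge\kappa_k^{-3}s_{k-1}$, this and (16) show that $(p(y'')-p(x))/h\to-\infty$. This contradicts (10). ■

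EXAMPLE **1** *Take $\omega(t)=t(1-\log t)$ for $t\le1$ and $\omega(t)=1$ for $t>1$. Theorem 1 gives a function on $R^2$ which is Hölder continuous of every order $\alpha<1$, and whose contingent epiderivative is empty at every point in every nonzero direction.*

## 4. Functions of one variable

In the rest of the paper $0<\alpha<1$. The next proof combines a rising sun argument with two standard facts (see Falconer, 1990). First, a set carrying a probability measure $\mu$ with $\mu(J)\le A|J|^s$ for all open intervals $J$ has dimension at least $s$. Second, $\dim_Hg(E)\le\alpha^{-1}\dim_HE$ when $g$ is $\alpha$-Hölder.

THEOREM **2** *If $f:[a,b]\to R$ is $\alpha$-Hölder and $a<b$, then the set*
$$E=\{t\in[a,b):D_+f(t)\text{ is finite}\}$$
*has Hausdorff dimension at least $\alpha^2$.*

**Proof.** Adding a linear function, we may assume that $f(b)>f(a)$. Let $H$ be a Hölder constant of $f$. The function $M(t)=\min_{[t,b]}f$ is nondecreasing, nonconstant, and $\alpha$-Hölder with constant $H$. It is locally constant outside the closed set $S=\{f=M\}$.

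Suppose that $|S|>0$. Almost every $t\in S$ is a right accumulation point of $S$ at which $M$ has a finite derivative. Since $f\ge M$, we have $D_+f(t)=M'(t)$ at such points. Hence $\dim_HE=1$.

Now let $|S|=0$. For $y\in\Lambda=(M(a),M(b))$, let $\tau(y)$ be the right endpoint of $M^{-1}(y)$, and let $m(y)=|M^{-1}(y)|$. Then $\tau$ is increasing and right continuous, $f(\tau(y))=y$, and $f>y$ on $(\tau(y),b]$. Since $|S|=0$,
$$\sum_{y<z\le y'}m(z)=\tau(y')-\tau(y)\ge\Big(\frac{y'-y}H\Big)^{1/\alpha},\quad\text{for }y<y'.\tag{17}$$

Let $G_k$ be the set of $y\in\Lambda$ for which some $y'\in\Lambda\cap(y,y+1/k)$ satisfies $y'-y\le\tau(y')-\tau(y)$. If $y\in G=\bigcap_kG_k$, then $0\le D_+f(\tau(y))\le1$. Thus $G\subset f(E)$, and it suffices to prove that $\dim_HG\ge\alpha$.

Put $c=\frac14\min\{1,(2H)^{-1/\alpha}\}$. We claim that every closed interval $I\subset\Lambda$ with $0<|I|<1/k$ contains a finite union $F(I)$ of closed intervals such that
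$$F(I)\subset G_k,\qquad|F(I)|=c|I|^{1/\alpha}.$$
By (17), there are points $y_1>\dots>y_N$ in the right half of $I$, and numbers $0<m_i\le m(y_i)$, with
$$\sum_im_i=2c|I|^{1/\alpha}\le|I|/2.$$
Define $b_1=y_1$ and $b_i=\min\{y_i,b_{i-1}-m_{i-1}\}$. The intervals $(b_i-m_i,b_i)$ are disjoint. For each $i$ there is $j\le i$ with
$$b_i-m_i=y_j-(m_j+\dots+m_i).$$
So these intervals lie in $I$. Every $y\in(b_i-m_i,b_i)$ satisfies $y<y_i$ and
$$0<y_j-y<m_j+\dots+m_i\le\tau(y_j)-\tau(y),$$
whence $y\in G_k$. The closed middle halves of these intervals form the required set $F(I)$.

Fix $0<s<\alpha$. Let $\mu_0$ be normalized Lebesgue measure on a compact interval in $\Lambda$. Suppose that $\mu_{k-1}$ has density at most $L$ and that its support is a finite union of intervals. Divide the support into intervals $I$ of length at most $\delta<1/k$. Obtain $\mu_k$ by spreading the mass of each $I$ uniformly over $F(I)$.

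Let $J$ be any interval. The intervals $I\subset J$ contribute at most $\mu_{k-1}(J)$ to $\mu_k(J)$. At most two others contribute, each by at most
$$L\min\big\{|I|,\ c^{-1}|I|^{1-1/\alpha}|J|\big\}\le Lc^{-s}\delta^{1-s/\alpha}|J|^s .$$
For small $\delta$, therefore, $\mu_k(J)\le\mu_{k-1}(J)+2^{-k}|J|^s$ for all $J$.

The supports are compact and decreasing, and that of $\mu_k$ lies in $G_k$. A weak cluster point $\mu$ of $(\mu_k)$ is thus carried by $G$, and satisfies $\mu(J)\le A|J|^s$ for some $A$ and all open intervals $J$. Hence $\dim_HG\ge s$ for every $s<\alpha$. ■

The bound is attained by an explicit function.

THEOREM **3** *Let $r_k=1/k!$ and $s_k=r_k^{\alpha-1}$. The function*
$$f(t)=\sum_{k\ge1}s_k\operatorname{dist}(t,r_k\mathbb Z)$$
*is $\alpha$-Hölder. The set of $t$ at which $\underline df(t;u)$ is finite for some $u\ne0$ has Hausdorff dimension $\alpha^2$.*

**Proof.** We have $\sum_{j\le k}s_j=O(s_k)$ and $\sum_{j>k}r_j^\alpha=O(r_{k+1}^\alpha)$. For $r_{k+1}<h\le r_k$, this gives
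$$|f(t+h)-f(t)|=O(s_kh+r_{k+1}^\alpha)=O(h^\alpha).$$
The function $f$ is even and $1$-periodic. In view of Theorem 2, it remains to prove that $\dim_HE_N\le\alpha^2$ for every positive integer $N$, where $E_N$ consists of the $t\in[0,1]$ such that

(i) $f(t+h)\ge f(t)-Nh$ for all $0<h<1/N$;

(ii) $f(t+h)\le f(t)+Nh$ for some arbitrarily small $h>0$.

Below, $k$ is large, and $A$ denotes constants depending only on $\alpha$ and $N$. Let $g_k$ be the $k$th partial sum of the series. Call the intervals $[ir_k,(i+1)r_k]$, $i\in\mathbb Z$, the *$k$-cells*.

Let $t\in E_N$. Apply (i) at the point of $r_{k+1}\mathbb Z$ in $(t,t+r_{k+1}]$. Since $f=g_k$ at that point, we get
$$0\le f(t)-g_k(t)\le As_kr_{k+1}.\tag{18}$$
It follows that $\operatorname{dist}(t,r_k\mathbb Z)\le Ak^{\alpha-1}r_k$. So each $k$-cell contains at most $Ak^\alpha$ cells of the next level that meet $E_N$. Thus $E_N$ is covered by at most $A^k(k!)^\alpha=r_k^{-\alpha-o(1)}$ of the $k$-cells.

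On each half of a $k$-cell, $|g_k(t)-g_k(t')|\ge s_k|t-t'|/2$. Together with (18), this has the following consequence.

(iii) If $\Lambda$ is an interval with $|\Lambda|\le s_kr_{k+1}$, then the part of $E_N\cap f^{-1}(\Lambda)$ in any $k$-cell is covered by at most $A$ cells of level $k+1$.

Now take $t\in E_N$ and a small $h$ as in (ii). Choose $k$ with $2r_k\le h<2r_{k-1}$, and a $k$-cell $J$ containing $t+h$. Then $J\subset(t,t+2h)$, so (i) and (ii) yield
$$|f(t)-\min_Jf|\le4Nr_{k-1}.$$
Given a $k$-cell containing $t$, there are $O(k)$ possibilities for $J$. Consequently, there are sets $X_k$ such that each point of $E_N$ belongs to infinitely many of them, and $X_k$ is a union of at most $r_k^{-\alpha-o(1)}$ sets of the form
$$E_N\cap I\cap f^{-1}(\Lambda),\qquad I\text{ a }k\text{-cell},\quad\Lambda\text{ an interval},\quad|\Lambda|=8Nkr_k.\tag{19}$$

Fix $1<\beta<1/\alpha$, and let $j$ be the least index with $r_j\le r_k^\beta$. Then $j=O(k)$. For $k\le i<j$,
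$$s_ir_{i+1}=\frac{r_i^\alpha}{i+1}\ge\frac{r_k^{\alpha\beta}}j\ge8Nkr_k .$$
By repeated use of (iii), each set (19) is covered by at most $A^j=r_k^{-o(1)}$ intervals of length at most $r_k^\beta$.

For $s>\alpha/\beta$, the series $\sum_kr_k^{\beta s-\alpha-o(1)}$ converges. Hence $\dim_HE_N\le\alpha/\beta$. Letting $\beta\uparrow1/\alpha$ completes the proof. ■

## 5. Sensitivity analysis

We return to the perturbation map. Theorem 1 and Lemma 1 give the following result at once.

COROLLARY **1** *Let $\dim W\ge2$, let $\omega$ be a non-Lipschitz modulus, and let $Q\subset R^n$ be nonempty and compact. There is a map $\Phi:W\to R^n$ with modulus $\omega$, all of whose values are translates of $Q$, such that*
$$D_\uparrow P(w,y)(u)=\emptyset,\quad\text{for all }w\in W,\ y\in P(w),\ u\ne0 .$$

Since $Q$ is arbitrary, no assumption on the shape of the values can replace the Lipschitz condition when there are two or more parameters. With one parameter, the following assumption saves part of the Lipschitz result.

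DEFINITION **3** *Let $Q$ be compact with $Q+K$ convex. A Benson proper minimal point $y$ of $Q$ is smooth if $Q+K$ has exactly one supporting hyperplane at $y$.*

Every smooth convex body has such a point. When $n=1$, every nonempty compact set has one.

THEOREM **4** *Let $\Phi$ be an $\alpha$-Hölder map from an open interval to the nonempty compact subsets of $R^n$, with $\Phi(w)+K$ convex for all $w$. Suppose that $\Phi(\bar w)$ has a smooth Benson proper minimal point $\bar y$. Let $E$ be the set of $w$ for which $\Phi(w)$ has a Benson proper minimal point $y$ with*
$$D_\uparrow P(w,y)(1)=\operatorname{Min}D\Phi(w,y)(1)\ne\emptyset .$$
*Then $\dim_H(E\cap U)\ge\alpha^2$ for every neighborhood $U$ of $\bar w$.*

**Proof.** We use the scalarization of Gerth and Weidner (1990),
$$\varphi(w,y)=\min\{s\in R:\ y+se\in\Phi(w)+K\}.$$
It is finite and convex in $y$, and $\Phi(w)+K=\{\varphi(w,\cdot)\le0\}$. Also $\varphi(w,y+se)=\varphi(w,y)-s$. Since $e\in\operatorname{int}K$, the function $\varphi$ is Lipschitz in $y$ with a constant $L$ independent of $w$, and is $\alpha$-Hölder in $w$ uniformly in $y$.

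We have $\varphi(\bar w,\bar y)=0$. Every subgradient $\xi$ of $\varphi(\bar w,\cdot)$ at $\bar y$ is an outer normal to $\Phi(\bar w)+K$ with $\langle\xi,e\rangle=-1$. By smoothness there is only one, say $\bar\xi$, and
$$\operatorname{cl}\operatorname{cone}(\Phi(\bar w)+K-\bar y)=\{v:\langle\bar\xi,v\rangle\le0\}.$$
By proper minimality, there is $\mu>0$ with $\langle\bar\xi,-c\rangle\ge2\mu\|c\|$ for all $c\in K$.

The subgradients in $y$ are bounded by $L$, and the subgradient inequality is preserved under limits in $(w,y)$. So they converge to $\bar\xi$ as $(w,y)\to(\bar w,\bar y)$. On some open neighborhood $\Omega$ of $(\bar w,\bar y)$, they therefore satisfy $\langle\xi,-c\rangle\ge\mu\|c\|$ for $c\in K$. Hence
$$\varphi(w,y-c)\ge\varphi(w,y)+\mu\|c\|,\quad\text{for all }(w,y)\in\Omega,\ c\in K.\tag{20}$$

Put $f(w)=\varphi(w,\bar y)$ and $y(w)=\bar y+f(w)e$, so that $\varphi(w,y(w))=0$. For $w$ near $\bar w$, the pair $(w,y(w))$ lies in $\Omega$. By (20), $y(w)\in\Phi(w)$. Any subgradient at this point shows that it is Benson proper minimal. In view of Theorem 2, it is enough to prove that such a $w$ belongs to $E$ whenever $a=D_+f(w)$ is finite.

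Write $y=y(w)$ and $G=D(\Phi+K)(w,y)(1)$. The points $y(w+h)$ show that $ae\in G$. Suppose that $h_i\downarrow0$, $u_i\to1$, $v_i\to v$ and $c_i\in K$ satisfy
$$y+h_i(v_i-c_i)\in\Phi(w+h_iu_i)+K .$$
For large $i$, (20) gives
$$0\ge f(w+h_iu_i)-f(w)-Lh_i\|v_i\|+\mu h_i\|c_i\|.$$
Therefore
$$\limsup_i\|c_i\|\le(L\|v\|-a)/\mu.\tag{21}$$

If $v\in G$, we can choose these sequences with $y+h_i(v_i-c_i)\in\Phi(w+h_iu_i)$. By (21), a subsequence of $(c_i)$ converges, so $v\in D\Phi(w,y)(1)+K$. The reverse inclusion is immediate from the definition. Thus $G=D\Phi(w,y)(1)+K$, and
$$D_\uparrow P(w,y)(1)=\operatorname{Min}G=\operatorname{Min}D\Phi(w,y)(1).$$

Finally, let $c\in K$ and $ae-c\in G$. Applying (21) with $v=ae$ and $c_i=c$ gives $\|c\|\le(L|a|-a)/\mu$. So $G\cap(ae-K)$ is nonempty and compact. It has a minimal point, and this point is also minimal in $G$. ■

COROLLARY **2** *The exponent in Theorem 4 is sharp for every $n$, $K$ and $\alpha$. Namely, there is an $\alpha$-Hölder map $\Phi:R\to R^n$, whose values are Euclidean unit balls, such that*
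$$\dim_H\{w:\ D_\uparrow P(w,y)(u)\ne\emptyset\text{ for some }y\in P(w),\ u\ne0\}=\alpha^2 .$$

**Proof.** Let $\Phi(w)=Q+f(w)e$, where $Q$ is the closed unit ball and $f$ is the function of Theorem 3. The upper bound follows from Lemma 1 and Theorem 3, and the lower bound from Theorem 4. ■

The smooth point cannot be omitted from Theorem 4.

EXAMPLE **2** *Let $g:(0,1)\to R^2$ be the standard parametrization of the von Koch curve. Then $\|g(w)-g(w')\|$ lies between two positive multiples of $|w-w'|^\alpha$, where $\alpha=\log3/\log4$. For $\Phi(w)=\{g(w)\}$, the contingent derivative is empty in every nonzero direction. By Proposition 1, so is the epiderivative of $P$.*

**Note.** Corollaries 1 and 2 concern existence of the epiderivative. They do not exclude that (1) holds at other parameters with both sides empty.
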